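\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\llbracket d \rrbracket}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{From entropy rate to mixing time: coordinate subset and partition selection for binary Markov chains with product-form stationary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a transition matrix on $\{-1,+1\}^d$ with a product-form stationary distribution whose marginals are bounded away from zero. We ask for large sets $S$ of coordinates such that the projected chain $P^{(S)}$ mixes rapidly, in Kullback--Leibler divergence averaged over a stationary starting state. We do not assume that $P$ is reversible, local or irreducible. If the entropy rate of $P$ is of order $d$, we prove that some set of $\Omega(d/\ln^3 d)$ coordinates mixes in $O(\ln d)$ steps. More generally, the best ratio of $|S|$ to the mixing time of $P^{(S)}$ equals the maximum entropy rate of a projection up to polylogarithmic factors, provided that this maximum is at least inverse polynomial in $d$. We also obtain a min--max formula for partitions. The main ingredient is a strong data processing inequality, with a small additive error, on a large set of inputs of an arbitrary lossy channel with independent input bits. An example shows that a factor $\ln d/\ln\ln d$ in $|S|$ must be lost. For worst-case starting states the attainable size drops to $\sqrt d$, up to a factor $\sqrt{\ln\ln d}$. The averaged results extend to lattice Gibbs measures with bounded conditional marginals and exponentially decaying influences.
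\end{abstract}

\section{Introduction}

Let $P$ be a $\pi$-stationary transition matrix on $\mathcal X=\{-1,+1\}^d$, and let $S$ be a set of coordinates. One step of the projected chain $P^{(S)}$ redraws the coordinates outside $S$ from their conditional law under $\pi$, applies $P$, and records the coordinates in $S$. Precise definitions are in Section~\ref{sec:prelim}.

Lai and Choi \cite{LC} select subsets and partitions of the coordinates by optimizing one-step criteria, such as the entropy rate $H(P^{(S)})$ and the distance to stationarity. Their motivation is to find coordinates that equilibrate quickly. Their guarantees concern the criteria themselves, and the link with mixing is a heuristic, supported by an experiment with $d=8$. This leaves three questions. Must a chain with a large entropy rate have a large, rapidly mixing projection? Can optimizing a one-step criterion find a nearly best one? How quickly can a partition into projected chains reach equilibrium?

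Rapid mixing requires a large entropy rate, but the converse is false. The chain that resamples uniformly while preserving $\prod_i x_i$ has entropy rate $(d-1)\ln 2$ and never mixes. Deleting one coordinate repairs this example. In general, however, $P$ may have a different bottleneck for each set $S$. We show that all significant bottlenecks can nevertheless be removed at a polylogarithmic cost.

We now list our contributions. Write $\tau(S)$ for the mixing time of $P^{(S)}$ in averaged Kullback--Leibler (KL) divergence, at any constant or inverse polynomial accuracy. Except in the last item, $\pi$ is of product form with marginals bounded away from zero.

\begin{itemize}
\item \textbf{Subset selection.} If $H(P)=\Omega(d)$, there is a set with $|S|=\Omega(d/\ln^3d)$ and $\tau(S)=O(\ln d)$. Whenever the right-hand side below is at least inverse polynomial in $d$,
\[
\max_S\frac{|S|}{\tau(S)}\approx\max_S H(P^{(S)}),
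\]
where $\approx$ hides polylogarithmic factors (Theorem~\ref{thm:subset}). Submodular maximization, followed by random thinning and pruning, attains this value in expectation (Corollary~\ref{cor:alg}).

\item \textbf{Partition selection.} If every $H(P^{(i)})$ is at least inverse polynomial in $d$, then, minimizing over all partitions of the coordinates,
\[
\min_{(S_1,\ldots,S_k)}\sum_{j=1}^k\tau(S_j)\approx\max_{A\neq\emptyset}\frac{|A|}{\max_{B\subseteq A}H(P^{(B)})}.
\]
When the right-hand side is bounded, there is a partition into $O(\ln^4d)$ blocks that each mix in $O(\ln d)$ steps (Theorem~\ref{thm:partition}).

\item \textbf{Strong data processing on a subset.} Both results follow from Theorem~\ref{thm:sdpi}. It applies to an arbitrary channel with independent input bits, and may be useful outside Markov chain theory.

\item \textbf{Worst-case starts and sharpness.} If $H(P)=\Omega(d)$, some set of $\Omega(\sqrt d)$ coordinates mixes in $O(\ln d)$ steps from every state. There is such a chain for which polylogarithmic mixing forces $|S|=O(d\ln\ln d/\ln d)$ in the averaged sense, and $|S|=O(\sqrt{d\ln\ln d})$ in the worst case (Theorem~\ref{thm:sharp}).

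\item \textbf{Dependent coordinates.} The averaged results persist, with a further factor $K$, when $\pi$ has bounded conditional marginals and its coordinates split into $K$ nearly independent classes (Theorem~\ref{thm:dependent}). For the spin model used in the experiments of \cite{LC}, one can take $K=O(\ln d)$.
\end{itemize}

\paragraph{Relation to earlier work.}
Choi, Wang and Wolfer \cite{CWW} show that projection does not worsen the spectral gap or the log-Sobolev constant, and they quantify the gain for particular samplers. The general comparison gives no bound when $P$ itself does not mix. Lim and Choi \cite{LimC} and Choi and Wang \cite{CW} optimize one-step divergences over partitions of the state space; as noted in \cite{CW}, the optimizers need not minimize a mixing time. The entropic lower bound on mixing times is classical, and it is attained by certain random chains \cite{BCS}. We know of no earlier matching upper bound for the best projection of an arbitrary chain.

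Our statements are modelled on the Sauer--Shelah lemma \cite{Sa,Sh}, restricted invertibility \cite{BT} and paving \cite{MSS}, with the entropy rate in the role of the stable rank. We do not use those theorems, but the scheme of random selection followed by pruning goes back to \cite{BT}. Strong data processing inequalities are surveyed in \cite{PW}. Lemma~\ref{lem:sampling} is an adaptive relative of the sampling estimates for restricted isometries \cite{RV,HR}; see \cite{BIK} for an entropic approach to those. Its proof uses the lazy multiplicative weights update of \cite{HaRo} and the related sparse approximation argument of \cite{Lee}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sdpi} proves the strong data processing inequality. We then treat subsets (Section~\ref{sec:subset}), partitions (Section~\ref{sec:partition}) and dependent coordinates (Section~\ref{sec:dependent}). Section~\ref{sec:sharp} gives the limiting examples.

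\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy rates and mixing times of projected chains}

Fix $b\in(0,1/2]$. We call $\pi$ \textbf{$b$-bounded} if each coordinate takes each value with conditional probability at least $b$, given all the others. The letters $c,C$ denote positive constants that depend only on $b$ and may change from line to line. Throughout,
\[
0<\varepsilon\le b/2,\qquad L:=\ln(8d/\varepsilon).
\]
In particular $L\ge\ln 32$ and $L\ge1+\ln d$. All random variables are finite-valued, and $H_2$ is the binary entropy function.

A \textbf{stationary transition} of $P$ is a pair $(X,Y)$ with law $\pi(x)P(x,y)$. For $S\subseteq\dd:=\{1,\ldots,d\}$, the \textbf{keep-$S$-in} matrix is $P^{(S)}(x,y):=\mathbb P(Y_S=y\mid X_S=x)$. It preserves the marginal $\pi^{(S)}$. Its \textbf{entropy rate} is
\[
H(P^{(S)})=H(Y_S\mid X_S)=H(X_S\mid Y_S),
\]
where the second equality holds because $X_S$ and $Y_S$ have the same law. We put
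\[
H^*(A):=\max_{B\subseteq A}H(P^{(B)}).
\]

Let $(Z_t)$ be a stationary chain with transition matrix $P^{(S)}$, and let every row of $\Pi^{(S)}$ equal $\pi^{(S)}$. The \textbf{distance to stationarity} of \cite{LC}, evaluated at time $t$, is
\[
D\big((P^{(S)})^t\,\|\,\Pi^{(S)}\big)=\sum_x\pi^{(S)}(x)\,D\big((P^{(S)})^t(x,\cdot)\,\|\,\pi^{(S)}\big)=I(Z_0;Z_t).
\]
It is non-increasing in $t$. The \textbf{averaged mixing time} $\tau(S)$ is the least $t\ge1$ at which it is at most $\varepsilon$, with $\tau(S)=\infty$ if there is none. The \textbf{worst-case mixing time} $\tmix(S)$ is the least $t\ge1$ at which every row of $(P^{(S)})^t$ is within total variation distance $1/4$ of $\pi^{(S)}$.

\begin{lemma}[Entropic lower bound]\label{lem:lower}
If $\pi$ is $b$-bounded, $B\subseteq S$ and $\tau(S)<\infty$, then $\tau(S)H(P^{(B)})\ge b|B|/2$.
\end{lemma}

\begin{proof}
Assume $B\ne\emptyset$, let $t=\tau(S)$, and let $Z'_j$ be the restriction of $Z_j$ to $B$. Each $(Z'_j,Z'_{j+1})$ is a stationary transition of $P^{(B)}$, so $H(Z'_t\mid Z'_0)\le tH(P^{(B)})$. On the other hand,
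\[
H(Z'_t\mid Z'_0)\ge H(\pi^{(B)})-I(Z_0;Z_t)\ge|B|H_2(b)-\varepsilon\ge b|B|/2.\qedhere
\]
\end{proof}

\subsection{Fourier expansion and hypercontractivity}

Let $X_1,\ldots,X_n$ be independent bits, each taking both values with probability at least $b$. Put $\xi_i:=(X_i-\E X_i)/\sqrt{\operatorname{Var}X_i}$, so that $|\xi_i|\le b^{-1/2}$. The products $\xi_J:=\prod_{j\in J}\xi_j$ form an orthonormal basis of the functions of $X$. We write $\phi=\sum_J\widehat\phi(J)\xi_J$.

\begin{theorem}[Hypercontractivity (Chapter 10 of \cite{OD})]\label{thm:hyper}
For every function $\phi$ of $X$ and every $q\ge2$,
\[
\|\phi\|_q^2\le\sum_J(q/b)^{|J|}\widehat\phi(J)^2,\qquad
\sum_J(b/q)^{|J|}\widehat\phi(J)^2\le\|\phi\|_{q/(q-1)}^2.
\]
\end{theorem}

This is the General Hypercontractivity Theorem of \cite{OD} with noise parameter $\sqrt{b/q}$.

\section{A strong data processing inequality on a subset of coordinates}\label{sec:sdpi}

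In this section $X=(X_1,\ldots,X_n)$ consists of $n\le d$ independent bits as above, and $Y$ is an arbitrary random variable. Write $X_{<i}=(X_1,\ldots,X_{i-1})$ and define
\[
\psi_i:=\xi_i-\E[\xi_i\mid Y,X_{<i}],\qquad h_i:=\E\psi_i^2\in[0,1].
\]
We call $U$ an \textbf{observation of $X_S$} if $U$ is conditionally independent of $(X,Y)$ given $X_S$. In that case
\begin{equation}\label{eq:loss}
I(U;Y)=I(U;X_S)-I(U;X\mid Y).
\end{equation}

\begin{theorem}[Strong data processing on a subset]\label{thm:sdpi}
Let $h\in(0,1]$ be such that $V:=\{i:h_i\ge h\}$ is nonempty. Put $r:=\ln(8/h)$ and $\kappa:=bh/800$.
\begin{enumerate}
\item[(a)] There is $S\subseteq V$ with $|S|\ge c|V|/(rL^3)$ such that every observation $U$ of $X_S$ satisfies
\begin{equation}\label{eq:sdpi}
I(U;Y)\le(1-\kappa)I(U;X_S)+\kappa\varepsilon/2.
\end{equation}
\item[(b)] There is $S\subseteq V$ with $|S|\ge c\sqrt{|V|/r}$ such that every observation $U$ of $X_S$ satisfies $I(U;Y)\le(1-\kappa)I(U;X_S)$.
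\end{enumerate}
\end{theorem}

The proof has three steps. First, we find a large set $G$ on which $\E[\psi_i\mid X_G]$ equals $h_i\xi_i$ up to a small remainder. Second, we use $\psi_i$ as a test function to bound the loss $I(U;X\mid Y)$ from below. Third, we control the total effect of the remainders. This is the main difficulty: $I(U;X_S)$ may be of order one, so a small error in each coordinate is too much. We show that on a random half of $G$, the remainders cannot cancel the main terms without causing a comparable loss on the other half.

\subsection{Flat subsets}

The two values of $\xi_i$ differ by some $\Delta_i\in[2,2b^{-1/2}]$. Conditioning on $(Y,X_{<i})$ shows that $|\psi_i|\le2b^{-1/2}$ and $\E|\psi_i|=2h_i/\Delta_i\le h_i$. For $i\in V$ put
\[
f_i:=\E[\psi_i\mid X]/h_i,\qquad g_i:=\E[\psi_i^2\mid X]/h_i.
\]
Both functions have $L^1$ norm at most $1$ and supremum norm at most $e^r/b$. Since $\E f_i=0$ and $\E f_i\xi_i=1$, we have $\E[f_i\mid X_i]=\xi_i$. Also $\E[g_i\mid X_i]\le1/b$.

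Given $q\ge2$ and $i\in R\subseteq V$, define
\begin{equation}\label{eq:score}
N_i(R):=\sum_{J\subseteq R,\ J\not\subseteq\{i\}}(q/b)^{|J\setminus\{i\}|}\big(\widehat f_i(J)^2+\widehat g_i(J)^2\big).
\end{equation}
We call $G\subseteq V$ \textbf{$(q,\sigma)$-flat} if $N_i(G)\le\sigma^2$ for all $i\in G$. Since $N_i$ is non-decreasing, subsets of a flat set are flat.

\begin{lemma}[Thinning and pruning]\label{lem:flat}
Let $\sigma\in(0,1]$ and $p:=b^4\sigma^2/(60qr)$. Let $R$ contain each element of $V$ independently with probability $p$. Then $G:=\{i\in R:N_i(R)\le\sigma^2\}$ is $(q,\sigma)$-flat, and $\E|G|\ge p|V|/2$.
\end{lemma}

\begin{proof}
Flatness follows from monotonicity. Fix $i\in V$. For $\phi\in\{f_i,g_i\}$ write $\phi=\phi_0+\xi_i\phi_1$, where $\phi_0$ and $\phi_1$ are the averages of $\phi$ and $\xi_i\phi$ over $X_i$. For $a\in\{0,1\}$ we have $\|\phi_a\|_1\le1/b$ and $\|\phi_a\|_\infty\le e^r/b$. Hence
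\[
\|\phi_a\|_{r/(r-1)}\le\|\phi_a\|_1^{1-1/r}\|\phi_a\|_\infty^{1/r}\le e/b.
\]
As $r>2$ and $pqr/b^2\le1$, Theorem~\ref{thm:hyper} gives
\[
\E[N_i(R)\mid i\in R]\le\sum_{\phi,a}\sum_{J\ne\emptyset}\Big(\frac{pq}b\Big)^{|J|}\widehat{\phi_a}(J)^2
\le\frac{pqr}{b^2}\sum_{\phi,a}\sum_J\Big(\frac br\Big)^{|J|}\widehat{\phi_a}(J)^2
\le\frac{4e^2pqr}{b^4}\le\frac{\sigma^2}2.
\]
By Markov's inequality, $\mathbb P(i\in G)\ge p/2$.
\end{proof}

Now fix a flat set $G$. For $i\in G$, define the remainders $\rho_i,\rho_i'$ by
\[
\E[f_i\mid X_G]=\xi_i+\rho_i,\qquad \E[g_i\mid X_G]=\E[g_i\mid X_i]+\rho_i'.
\]
They are the parts of the Fourier expansions of $f_i,g_i$ indexed by the sets in \eqref{eq:score}. Separating the terms that contain $\xi_i$ and applying Theorem~\ref{thm:hyper}, we get
\begin{equation}\label{eq:rem}
\|\rho_i\|_q,\ \|\rho_i'\|_q\le(1+b^{-1/2})\sigma\le2\sigma/\sqrt b.
\end{equation}

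\subsection{A lower bound for the information loss}

Write $X_{G,<i}=(X_j)_{j\in G,\,j<i}$. Fix $\lambda\in(0,1]$ and put
\[
\beta:=\sum_{i\in G}\E\big[|\rho_i|\mathbf 1\{|\rho_i|>\lambda\}+|\rho_i'|\mathbf 1\{|\rho_i'|>\lambda\}\big].
\]

\begin{lemma}[Information loss]\label{lem:test}
Let $U$ be an observation of $X_G$. For $i\in G$ let
\[
w_i:=\E[\xi_i\mid U,X_{G,<i}],\qquad z_i:=\E\big[\rho_i\mathbf 1\{|\rho_i|\le\lambda\}\mid U,X_{G,<i}\big].
\]
Then
\[
I(U;X_G)\le\sum_{i\in G}\E w_i^2,\qquad
\sum_{i\in G}\E(w_i+z_i)^2\le\frac{11}b\Big(\frac{I(U;X\mid Y)}h+\beta\Big).
\]
\end{lemma}

\begin{proof}
Given $(U,X_{G,<i})$, the bit $X_i$ has density $1+w_i\xi_i$ with respect to its marginal law. The KL divergence is at most the $\chi^2$ divergence, which is $w_i^2$. The first inequality follows from the chain rule and independence of the bits.

For the second, let $\theta_i:=b(w_i+z_i)/8$. Then $|\theta_i|\le\sqrt b/4$ and $|\theta_i\psi_i|\le1/2$. For each value of $(U,Y,X_{<i})$, the function $1+\theta_i\psi_i$ of $X_i$ is a probability density with respect to the law of $X_i$ given $(Y,X_{<i})$. Non-negativity of KL divergence, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, give
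\[
I_i:=I(U;X_i\mid Y,X_{<i})\ge\E\ln(1+\theta_i\psi_i)\ge\E[\theta_i\psi_i-\theta_i^2\psi_i^2].
\]
Condition on $(U,X_G)$, which determines $\theta_i$. Since $U$ is an observation of $X_G$, the conditional means of $\psi_i$ and $\psi_i^2$ are those given $X_G$ alone. Thus
\[
\frac{I_i}h\ge\frac{I_i}{h_i}\ge\E\big[\theta_i(\xi_i+\rho_i)-\theta_i^2(1/b+\rho_i')\big].
\]
Let $\beta_i$ be the $i$-th summand of $\beta$. Truncating $\rho_i$ and $\rho_i'$ at $\lambda$ changes the right-hand side by at most $\beta_i$. Therefore
\[
\frac{I_i}h\ge\E\big[\theta_i(w_i+z_i)-2\theta_i^2/b\big]-\beta_i=\frac{3b}{32}\E(w_i+z_i)^2-\beta_i.
\]
Sum over $i\in G$ and use $\sum_{i\in G}I_i\le I(U;X\mid Y)$.
\end{proof}

\subsection{An adaptive sampling lemma}

In the next lemma $U$ may depend on the random set $S$ in any way. The lemma says that $U$ must carry information about $X_G$ in order to concentrate its predictions on $S$.

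\begin{lemma}[Adaptive sampling]\label{lem:sampling}
Let $(\varphi_i)_{i\in G}$ be functions of $X_G$ with $|\varphi_i|\le\lambda$. Let $S$ be a uniformly random subset of $G$, independent of $X_G$, and let $U$ be any random variable. Put $z_i:=\E[\varphi_i\mid U,S,X_{G,<i}]$. For $\delta\in(0,1]$ and $M:=\ln(3d/\delta)$,
\[
\E\sum_{i\in S}z_i^2\le18\,\E\sum_{i\in G\setminus S}z_i^2+72\lambda^2M^2I(U;X_G\mid S)+4\lambda^2\delta.
\]
\end{lemma}

\begin{proof}
Write $\mathcal I:=I(U;X_G\mid S)=I(U,S;X_G)$. Fix a scale $s>0$ and put $\eta:=s/\lambda^2$.

\emph{Step 1: a short description of the predictions.} For $\omega\in\{-1,0,1\}^G$ and a configuration $x$, take the law of $X_G$ given $X_{G,<i}=x_{G,<i}$, reweight it by $\exp(\eta\sum_{j\in G,j<i}\omega_j\varphi_j)$, and normalize. Call the result $\mu_i$, and let $m_i(\omega,x):=\mu_i(\varphi_i)$. The functions $m_i$ do not depend on $U$ or $S$.

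Define a random sequence $\omega^*$ in increasing order of $i$. Set $\omega_i^*=0$ if $|z_i-m_i(\omega^*,X_G)|<s$, and otherwise let $\omega_i^*$ be the sign of this difference. The definition is not circular, since $m_i$ uses only earlier entries. Note that $\omega_i^*$ is a function of $(U,S,X_{G,<i})$. Writing $|\omega|$ for the number of nonzero entries, we claim that
\begin{equation}\label{eq:updates}
\E|\omega^*|\le2\lambda^2\mathcal I/s^2.
\end{equation}

To see this, take $(\omega,x)=(\omega^*,X_G)$, and let $\nu_i$ be the law of $X_G$ given $(U,S,X_{G,<i})$. Let $\mu_i^+$ be proportional to $\mu_ie^{\eta\omega_i^*\varphi_i}$. By Hoeffding's lemma,
\begin{align*}
D(\nu_i\|\mu_i^+)-D(\nu_i\|\mu_i)&=-\eta\omega_i^*z_i+\ln\mu_i(e^{\eta\omega_i^*\varphi_i})\\
&\le-\eta\omega_i^*(z_i-m_i)+\tfrac12\eta^2\lambda^2|\omega_i^*|\le-\frac{s^2}{2\lambda^2}|\omega_i^*|.
\end{align*}
The next pair of measures is obtained by conditioning both $\nu_i$ and $\mu_i^+$ on $X_i$. By the chain rule, this does not increase the expected divergence. The expected divergence starts at $\mathcal I$ and stays non-negative, which proves \eqref{eq:updates}.

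\emph{Step 2: a union bound over descriptions.} Let $B(\omega,x):=\{i:\omega_i=0,\ |m_i(\omega,x)|\ge2s\}$. For each fixed set $B$, the mean of $(3/2)^{|B\cap S|}2^{-|B\setminus S|}$ over $S$ is $1$. Now take $B=B(\omega^*,X_G)$. Bounding the term for $\omega^*$ by the sum over all $\omega$, and using the independence of $S$ and $X_G$, we obtain
\[
\E\Big[(3/2)^{|B\cap S|}2^{-|B\setminus S|}e^{-M|\omega^*|}\Big]\le\sum_\omega e^{-M|\omega|}=(1+2e^{-M})^{|G|}\le e^\delta.
\]
Jensen's inequality then gives $\E|B\cap S|\le2\E|B\setminus S|+3M\E|\omega^*|+3\delta$.

Every $i\in B$ has $|z_i|\ge s$. Every $i$ with $|z_i|\ge3s$ either lies in $B$ or has $\omega_i^*\ne0$. Using \eqref{eq:updates} and $M\ge1$, we conclude that
\begin{equation}\label{eq:scale}
\E\,\#\{i\in S:|z_i|\ge3s\}\le2\,\E\,\#\{i\in G\setminus S:|z_i|\ge s\}+\frac{8M\lambda^2\mathcal I}{s^2}+3\delta.
\end{equation}

\emph{Step 3: integration over scales.} We have $z_i^2=\int_0^{\lambda/3}18s\,\mathbf 1\{|z_i|\ge3s\}\,ds$. Put $s_0:=\lambda e^{-M/2}/3$. The range $s\le s_0$ contributes at most $9ds_0^2\le\lambda^2\delta$ to $\sum_{i\in S}z_i^2$. On $[s_0,\lambda/3]$, the three terms in \eqref{eq:scale} contribute at most $18\,\E\sum_{i\in G\setminus S}z_i^2$, $72\lambda^2M^2\mathcal I$ and $3\lambda^2\delta$, respectively.
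\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdpi}}

\begin{proof}[Proof of (a)]
Take
\begin{equation}\label{eq:param}
q=4L,\qquad\lambda=\frac1{34L},\qquad\sigma=\frac{\lambda\sqrt b}6,\qquad\delta=\frac{\varepsilon^2}6,
\end{equation}
and let $G$ be any $(q,\sigma)$-flat set. Then $M\le2L$, so $144\lambda^2M^2\le1/2$. By \eqref{eq:rem}, the remainders have $L^q$ norm at most $\lambda/3$. Since $\E[|\rho|\mathbf 1\{|\rho|>\lambda\}]\le\lambda^{1-q}\|\rho\|_q^q$, we get $\beta\le2de^{-4L}$. As $2\varepsilon\le b\le1/2$, it follows that $800\beta/b\le\delta$.

For $S\subseteq G$ define
\[
\Phi(S):=\sup_U\big\{I(U;X_S)-\kappa^{-1}I(U;X\mid Y)\big\}\ge0,
\]
where $U$ ranges over observations of $X_S$. Choose one observation $U_S$ for each $S$. Let $S$ be uniform and independent of $(X,Y)$, and put
\[
U:=U_S,\qquad\mathcal I:=I(U;X_G\mid S),\qquad\mathcal L:=I(U;X\mid Y,S).
\]
Define $w_i,z_i$ as in Lemma~\ref{lem:test}, conditionally on $S$. For $i\notin S$ we have $w_i=0$, because $X_i$ is then independent of $(U,X_{G,<i})$. Apply Lemma~\ref{lem:sampling} with $\varphi_i=\rho_i\mathbf 1\{|\rho_i|\le\lambda\}$. Together with Lemma~\ref{lem:test}, it yields
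\begin{align*}
\mathcal I\le\E\sum_{i\in S}w_i^2
&\le2\,\E\sum_{i\in S}(w_i+z_i)^2+2\,\E\sum_{i\in S}z_i^2\\
&\le2\,\E\sum_{i\in S}(w_i+z_i)^2+36\,\E\sum_{i\in G\setminus S}(w_i+z_i)^2+\frac{\mathcal I}2+\delta\\
&\le\frac{396}b\Big(\frac{\mathcal L}h+\beta\Big)+\frac{\mathcal I}2+\delta.
\end{align*}
Hence $\mathcal I-\mathcal L/\kappa\le3\delta$. The observations $U_S$ were arbitrary, so $\E\Phi(S)\le3\delta=\varepsilon^2/2$.

By Markov's inequality, $\Phi(S)\le\varepsilon/2$ with probability at least $1-\varepsilon\ge3/4$. In view of \eqref{eq:loss}, this event is the assertion \eqref{eq:sdpi}. Also $|S|\ge|G|/2$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:success}
\mathbb P\big(|S|\ge|G|/2\text{ and \eqref{eq:sdpi} holds for all observations of }X_S\big)\ge1/4.
\end{equation}
Finally, Lemma~\ref{lem:flat} provides a flat set with $|G|\ge c|V|/(rL^3)$.
\end{proof}

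\begin{proof}[Proof of (b)]
Take $q=\lceil\sqrt{|V|/r}\,\rceil+1$, $\sigma=\sqrt b/9$ and $\lambda=1$. Lemma~\ref{lem:flat} gives a nonempty flat set of size at least $c|V|/(qr)$. Passing to a subset if necessary, we obtain a flat $G$ with $c\sqrt{|V|/r}\le|G|\le q$. We show that $S=G$ works.

For $i\in G$ we have, pointwise,
\begin{equation}\label{eq:cs}
\sum_{J\subseteq G}(b/q)^{|J\setminus\{i\}|}\xi_J^2\le(1+1/b)(1+1/q)^q\le5/b.
\end{equation}
By Cauchy--Schwarz, $|\rho_i|,|\rho_i'|\le\sigma\sqrt{5/b}\le1$. So $\beta=0$ and there is no truncation in $z_i$.

Group the Fourier terms of $\rho_i$ by their largest index, to write $\rho_i=\sum_{j\in G}a_{ij}\xi_j$ with $a_{ij}$ a function of $X_{G,<j}$. Since $\E[\psi_i\mid X_{<i}]=0$, we have $a_{ij}=0$ for $j<i$. Cauchy--Schwarz and \eqref{eq:cs} give
\[
a_{ii}^2\le\frac{5\sigma^2}b,\qquad\sum_{j>i}a_{ij}^2\le\frac5b\cdot\frac bq\,\sigma^2.
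\]
The factor $b/q$ appears because removing $j\ne i$ from $J$ lowers $|J\setminus\{i\}|$ by one. Bound the off-diagonal part of the matrix $(a_{ij})$ by its Frobenius norm. At every point, the matrix then has operator norm at most $\sigma\sqrt{5/b}+\sigma\sqrt5\le1/2$.

By the tower property, $z_i=\E[\sum_{j\ge i}a_{ij}w_j\mid U,X_{G,<i}]$. Jensen's inequality gives $\sum_i\E z_i^2\le\frac14\sum_i\E w_i^2$. The triangle inequality then gives $\sum_i\E(w_i+z_i)^2\ge\frac14\sum_i\E w_i^2$. By Lemma~\ref{lem:test}, $I(U;X\mid Y)\ge(bh/44)\,I(U;X_G)$, and \eqref{eq:loss} completes the proof.
\end{proof}

\section{Subset selection and maximization of $|S|/\tau(S)$}\label{sec:subset}

The ratio $|S|/\tau(S)$ is the number of coordinates brought to equilibrium per step of $P$.

\begin{theorem}[Entropy rate and rapidly mixing subsets]\label{thm:subset}
Let $\pi$ be $b$-bounded and of product form, let $P$ be $\pi$-stationary, and let $\emptyset\ne A\subseteq\dd$.
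\begin{enumerate}
\item[(i)] If $H^*(A)\ge\alpha|A|$ with $\alpha>0$, there is $S\subseteq A$ with
\[
|S|\ge\frac{c\,\alpha|A|}{L^3\ln(8/\alpha)},\qquad\tau(S)\le\frac{CL\ln(8/\alpha)}\alpha.
\]
\item[(ii)] Under the same hypothesis, there is $S\subseteq A$ with
\[
|S|\ge c\sqrt{\frac{\alpha|A|}{\ln(8/\alpha)}},\qquad\tmix(S)\le\frac{C\ln(8d)\ln(8/\alpha)}\alpha.
\]
\item[(iii)] If $H^*(A)\ge\varepsilon$, then
\[
\frac c{L^7}\,H^*(A)\le\max_{S\subseteq A}\frac{|S|}{\tau(S)}\le\frac2b\,H^*(A).
\]
\end{enumerate}
\end{theorem}

We need two auxiliary results. The first chooses the threshold $h$.

\begin{lemma}[Choice of threshold]\label{lem:threshold}
In the setting and notation of Theorem~\ref{thm:sdpi}, the following hold.
\begin{enumerate}
\item[(a)] Suppose that $H(X\mid Y)\ge\alpha n'$, where $\alpha>0$ and $n'\ge n$. Then $h=\alpha/(4\ln(8/\alpha))$ gives $|V|\ge\alpha n'/2$ and $r\le2\ln(8/\alpha)$.
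\item[(b)] Suppose that $H(X\mid Y)\ge\varepsilon/4$. Then some $h\ge e^{-2L}$ gives $h|V|\ge H(X\mid Y)/(3L^2)$ and $r\le3L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i$ be the smaller of the two conditional probabilities of $X_i$ given $(Y,X_{<i})$. Then $h_i=\Delta_i^2\,\E[u_i(1-u_i)]\ge2\E u_i$. By concavity of $H_2$,
\[
H(X\mid Y)=\sum_i\E H_2(u_i)\le\sum_iH_2(h_i/2)\le\sum_i\gamma(h_i),\qquad\gamma(x):=\frac x2\ln\frac8x.
\]
The function $\gamma$ increases on $[0,1]$, and $\gamma(1)<3/2$.

In (a) we have $\alpha\le\ln2$, so $\ell:=\ln(8/\alpha)>2.4$ and $r=\ell+\ln(4\ell)\le2\ell$. Hence $\gamma(h)\le\alpha/4$, and $\alpha n'\le\alpha n/4+3|V|/2$.

In (b), the indices with $h_i<e^{-2L}$ contribute at most $d\gamma(e^{-2L})\le de^{-L}=\varepsilon/8$. The others have $\ln(8/h_i)\le3L$, so their values $h_i$ sum to at least $H(X\mid Y)/(3L)$. List these values in decreasing order as $h_{(1)},h_{(2)},\ldots$. Their sum is at most $(1+\ln d)\max_jjh_{(j)}$. Take $h=h_{(j)}$ for a maximizing $j$.
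\end{proof}

The second turns contraction into mixing. It does not require product form.

\begin{lemma}[Iteration]\label{lem:iterate}
Let $\pi$ be $b$-bounded, let $(X,Y)$ be a stationary transition of $P^{(B)}$, and let $S\subseteq B$ and $\kappa\in(0,1)$. Suppose that $I(U;Y)\le(1-\kappa)I(U;X_S)+\kappa\zeta$ for every observation $U$ of $X_S$. If $0\le\zeta\le3\varepsilon/4$, then $\tau(S)\le\lceil L/\kappa\rceil$. If $\zeta=0$, then also $\tmix(S)\le C\ln(8d)/\kappa$.
\end{lemma}

\begin{proof}
Generate $U$ from $X_S$ using the conditional law of $Z_0$ given $Z_t$. Then $(U,X_S,Y_S)$ has the law of $(Z_0,Z_t,Z_{t+1})$. Hence $I(Z_0;Z_{t+1})\le(1-\kappa)I(Z_0;Z_t)+\kappa\zeta$. By induction $I(Z_0;Z_t)\le de^{-\kappa t}+\zeta$, which gives the first claim.

For the second we use the standard perturbation argument of \cite{AGKN}. Given a law $\nu$ and a small $\eta>0$, let $U\in\{0,1\}$ satisfy $\mathbb P(U=1\mid X_S=x)=\eta\nu(x)/\pi^{(S)}(x)$. Then
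\[
I(U;X_S)=\eta D(\nu\|\pi^{(S)})+O(\eta^2),\qquad I(U;Y_S)=\eta D(\nu P^{(S)}\|\pi^{(S)})+O(\eta^2).
\]
Letting $\eta\to0$ gives $D(\nu P^{(S)}\|\pi^{(S)})\le(1-\kappa)D(\nu\|\pi^{(S)})$. The initial divergence is at most $d\ln(1/b)$, and Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Let $B\subseteq A$ attain $H^*(A)$, and let $(X,Y)$ be a stationary transition of $P^{(B)}$. Then $H(X\mid Y)=H^*(A)$.

For (i) and (ii), choose $h$ by Lemma~\ref{lem:threshold}(a) with $n'=|A|$. Apply parts (a) and (b) of Theorem~\ref{thm:sdpi}, respectively, and then Lemma~\ref{lem:iterate}.

For (iii), choose $h$ by Lemma~\ref{lem:threshold}(b). Theorem~\ref{thm:sdpi}(a) and Lemma~\ref{lem:iterate} give a set with $|S|\ge c|V|/L^4$ and $\tau(S)\le CL/h$. Thus $|S|/\tau(S)\ge ch|V|/L^5\ge cH^*(A)/L^7$. The upper bound is Lemma~\ref{lem:lower}.
\end{proof}

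\subsection{A selection algorithm}

For product-form $\pi$, the map $B\mapsto H(P^{(B)})=H(X_B,Y_B)-\sum_{i\in B}H(X_i)$ is non-negative and submodular. For any such function, the deterministic double greedy algorithm finds a set with at least one third of the maximum value, using $O(d)$ evaluations \cite{BFNS}. This leads to Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{\textbf{Maximize, thin and prune}}\label{alg:main}
\begin{algorithmic}[1]
\Require $b$-bounded product-form $\pi$, $\pi$-stationary $P$, a set $A$ with $H^*(A)\ge\varepsilon$
\State Find $B\subseteq A$ with $H(P^{(B)})\ge H^*(A)/3$ by the double greedy algorithm
\State Compute $(h_i)_{i\in B}$ for a stationary transition of $P^{(B)}$
\State Choose $h\in[e^{-2L},1]$ to maximize $h|V|$, where $V=\{i:h_i\ge h\}$
\State Take $q,\sigma$ from \eqref{eq:param} and $p$ from Lemma~\ref{lem:flat}
\State Form $R$ by keeping each element of $V$ independently with probability $p$
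\State $G\gets\{i\in R:N_i(R)\le\sigma^2\}$
\State \textbf{Output:} a uniformly random subset $S$ of $G$
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Approximation guarantee for Algorithm~\ref{alg:main}]\label{cor:alg}
Under the requirements of Algorithm~\ref{alg:main}, its output satisfies
\[
\E\frac{|S|}{\tau(S)}\ge\frac c{L^7}\max_{T\subseteq A}\frac{|T|}{\tau(T)}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:success} and Lemma~\ref{lem:iterate}, the left-hand side is at least $\E|G|/(8\lceil L/\kappa\rceil)$. Lemmas~\ref{lem:flat} and \ref{lem:threshold}(b) bound this below by $cH^*(A)/L^7$. Now apply Lemma~\ref{lem:lower}.
\end{proof}

The algorithm computes $O(d)$ marginals, conditional expectations and Fourier transforms from the law of one transition. It uses no matrix powers or eigenvalues. As with the entropy evaluations in \cite{LC}, each of these operations may take time exponential in $d$.

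\section{Partition selection and minimization of $\sum_j\tau(S_j)$}\label{sec:partition}

One step of a projected chain uses one step of $P$. So $\sum_j\tau(S_j)$ counts the steps of $P$ needed to equilibrate all blocks of a partition $\mathbf S=(S_1,\ldots,S_k)$ of $\dd$ separately. The number $k$ of blocks is free.

\begin{theorem}[Entropy rate and rapidly mixing partitions]\label{thm:partition}
Let $\pi$ be $b$-bounded and of product form, and let $P$ be $\pi$-stationary.
\begin{enumerate}
\item[(i)] Suppose that $H(P^{(i)})\ge\varepsilon$ for every $i$, and put $\Lambda:=\max_{A\ne\emptyset}|A|/H^*(A)$. Then
\[
\frac b2\,\Lambda\le\min_{\mathbf S}\sum_j\tau(S_j)\le CL^8\Lambda.
\]
\item[(ii)] Suppose that $H^*(A)\ge\alpha|A|$ for every $A$, where $\alpha>0$. Then there are a partition into $k\le CL^4\ln(8/\alpha)/\alpha$ blocks and an integer $t\le CL\ln(8/\alpha)/\alpha$ with $\tau(S_j)\le t$ for all $j$. The factorized chain $Q=\otimes_jP^{(S_j)}$ is $\pi$-stationary and satisfies $D(Q^t\|\Pi)\le k\varepsilon$.
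\end{enumerate}
\end{theorem}

\begin{proof}
For a partition with finite mixing times and any set $A$, Lemma~\ref{lem:lower} gives
\[
\frac b2|A|\le\sum_j\tau(S_j)H(P^{(A\cap S_j)})\le H^*(A)\sum_j\tau(S_j).
\]
This is the lower bound in (i).

For the upper bound, start with $A_1=\dd$. While $A_j\ne\emptyset$, choose $S_j\subseteq A_j$ by Theorem~\ref{thm:subset}(iii) and set $A_{j+1}=A_j\setminus S_j$. Then
\[
\sum_j\tau(S_j)\le CL^7\sum_j\frac{|S_j|}{H^*(A_j)}\le CL^7\Lambda\sum_j\frac{|S_j|}{|A_j|}\le CL^7\Lambda(1+\ln d).
\]

For (ii), use Theorem~\ref{thm:subset}(i) in the same procedure. Each round removes at least a fraction $c\alpha/(L^3\ln(8/\alpha))$ of the remaining coordinates, which gives the bound on $k$. The last assertion follows from $\pi=\otimes_j\pi^{(S_j)}$ and additivity of KL divergence over products.
\end{proof}

\section{Stationary distributions that are not of product form}\label{sec:dependent}

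Call $W\subseteq\dd$ \textbf{nearly independent} if $\|\pi^{(W)}-\otimes_{i\in W}\pi^{(i)}\|_{\mathrm{TV}}\le e^{-7L}$. Subsets inherit this property.

\begin{theorem}[Extension to dependent coordinates]\label{thm:dependent}
Let $\pi$ be $b$-bounded, and suppose that $\dd$ has a partition into $K$ nearly independent sets. Let $P$ be $\pi$-stationary. Then Theorem~\ref{thm:subset}(i) holds for $\alpha\ge\varepsilon$, and Theorem~\ref{thm:subset}(iii) holds for $H^*(A)\ge K\varepsilon$, both with $c$ replaced by $c/K$.

Consequently, Theorem~\ref{thm:partition}(i) holds with upper bound $CKL^8\Lambda$ if every $H(P^{(i)})\ge K\varepsilon$. For $\alpha\ge\varepsilon$, the partition in Theorem~\ref{thm:partition}(ii) exists with the bound on $k$ multiplied by $K$, although $Q$ need not preserve $\pi$.
\end{theorem}

\begin{proof}
Let $B$ attain $H^*(A)$. Subadditivity of conditional entropy gives $H(P^{(B)})\le\sum_WH(P^{(B\cap W)})$, where $W$ ranges over the $K$ classes. So we can choose $W$ such that $B'=B\cap W$ satisfies
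\[
H(P^{(B')})\ge\frac\alpha2\Big(|A\cap W|+\frac{|A|}K\Big)\quad\text{in case (i)},\qquad
H(P^{(B')})\ge\frac{H^*(A)}K\quad\text{in case (iii)}.
\]

Let $(X,Y)$ be a stationary transition of $P^{(B')}$, and let $U$ be an observation of some $X_S$. Define $(X',Y',U')$ by giving $X'$ the product of the marginals of $X$ and keeping the conditional law of the other two variables. The two triples are within total variation distance $\delta:=e^{-7L}$. Their laws are therefore mixtures with a common component of weight $1-\delta$.

The conditional entropy of such a mixture exceeds the average over its two components by an amount in $[0,H_2(\delta)]$. Hence each of $H(X)$, $H(X\mid U)$, $H(X\mid Y)$ and $H(X\mid U,Y)$ differs from its primed version by at most
\[
\Delta:=\delta d+H_2(\delta)\le e^{-6L}.
\]

Apply Lemma~\ref{lem:threshold} to $(X',Y')$. In case (i), use part (a) with $\alpha/4$ and $n'=|A\cap W|+|A|/K$. In case (iii), use part (b), noting that $H(X'\mid Y')\ge H^*(A)/(2K)$. In both cases $h\ge e^{-2L}$, so $\kappa\varepsilon/16\ge e^{-4L}/100\ge\Delta$.

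Theorem~\ref{thm:sdpi}(a) gives a set $S$ of the required size for which $I(U';X'\mid Y')\ge\kappa I(U';X')-\kappa\varepsilon/2$. Returning to the unprimed variables costs at most $4\Delta\le\kappa\varepsilon/4$. By \eqref{eq:loss}, Lemma~\ref{lem:iterate} applies with $\zeta=3\varepsilon/4$. The remaining steps in the proofs of Theorems~\ref{thm:subset} and \ref{thm:partition} are unchanged, since Lemma~\ref{lem:lower} does not require product form.
\end{proof}

\begin{example}[Lattice Gibbs measures]
Let $\pi$ be $b$-bounded, with coordinates indexed by points of $\mathbb Z^m$. Suppose that
\[
|\pi(x_i\mid x_F)-\pi^{(i)}(x_i)|\le C_0e^{-\operatorname{dist}(i,F)/C_0}
\]
for all $x$, $i$ and $F\not\ni i$, where $m$ and $C_0$ are fixed. Coupling one coordinate at a time shows that the residue classes modulo a suitable integer of order $L$ are nearly independent. Thus $K=O(L^m)$.

The model called Curie--Weiss in \cite{LC} has pair couplings $2^{1-|i-j|}/T$ on a line. These bound its Dobrushin coefficients, decay exponentially, and have row sums at most $4/T$. For $T>4$, Dobrushin's comparison theorem (Section 8.2 of \cite{Ge}) gives the displayed decay with $m=1$. This includes the value $T=10$ used in \cite{LC}. Theorem~\ref{thm:dependent} then applies to every sampler that preserves this measure.
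\end{example}

\section{Sharpness of the bounds}\label{sec:sharp}

A single chain limits both subset sizes in Theorem~\ref{thm:subset}.

\begin{theorem}[Upper bounds on rapidly mixing subsets]\label{thm:sharp}
For every $d\ge2$ there is a reversible ergodic $P$, with uniform $\pi$ and $H(P)\ge\frac12(d-1)\ln2$, such that every $S\subseteq\dd$ satisfies
\[
|S|\le\sqrt{2d\ln(8\,\tmix(S))},\qquad|S|\le\frac{C\,d\ln(4\tau(S))}{\ln d}.
\]
Here $C$ is absolute and $\varepsilon\le1/4$ is arbitrary.
\end{theorem}

\begin{proof}
Let $E=\{x:\sum_ix_i\le0\}$. Let $P_0$ move from each state of $E$ to a uniform state of $E$, and hold at every other state. Put $P=(1-2^{-d})P_0+2^{-d}\Pi$. This matrix is symmetric and positive. By concavity of entropy, $H(P)\ge\pi(E)\ln|E|\ge\frac12(d-1)\ln2$.

Let $s=|S|$. If a state of $P^{(S)}$ has coordinate sum at least $m>0$, Hoeffding's inequality bounds the probability of leaving it in one step by
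\begin{equation}\label{eq:hold}
e^{-m^2/(2d)}+2^{-d}\le2e^{-m^2/(2d)}.
\end{equation}
The first bound is trivial for $s\le1$. For $s\ge2$, the all-plus state has stationary mass at most $1/4$. By \eqref{eq:hold}, the chain stays there for any $t\le e^{s^2/(2d)}/8$ steps with probability at least $3/4$. This proves the first bound.

For the second, let $t=\tau(S)$ and $m=\sqrt{2d\ln(4t)}$. The bound is immediate if $s<2m$. Assume $s\ge2m$, which implies $s\ge\max\{4,\sqrt d\}$. By the standard lower bound for binomial tails, at least a fraction $c_1e^{-C_1m^2/s}$ of the states have sum at least $m$, where $c_1,C_1$ are absolute.

From each such state the chain does not move for $t$ steps with probability at least $1/2$, by \eqref{eq:hold}. Its divergence from the uniform law at time $t$ is then at least $(s/2-1)\ln2\ge(s/4)\ln2$. Hence
\[
\frac14\ge\varepsilon\ge\frac{c_1s\ln2}4\,(4t)^{-2C_1d/s}.
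\]
For large $d$ this gives $2C_1(d/s)\ln(4t)\ge\frac14\ln d$. Bounded $d$ is covered by enlarging $C$.
\end{proof}

\paragraph{Limitations.}
Some hypothesis on $\pi$ is needed. Let $\pi$ be the equal mixture of the two product measures with coordinate means $\pm1/2$. Let $P$ sample the component from its posterior law and then redraw all coordinates. The entropy rate is of order $d$. Under $P^{(S)}$, however, the component changes with probability exponentially small in $|S|$, so large projections mix slowly.

The binary alphabet is also needed for statements in terms of entropy rate alone. If each coordinate consists of one frozen bit and one refreshed bit, the entropy rate is $d\ln2$ and no nonempty projection mixes.

We have not determined the exact logarithmic loss. For entropy rate of order $d$, the size that can be guaranteed to mix in polylogarithmic time lies between $d/\ln^3d$ and $d\ln\ln d/\ln d$, up to constants. We also do not know whether a polylogarithmic loss suffices for high-temperature Gibbs measures on graphs of exponential growth.

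\end{document}
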